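\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}

\def\PP{\mathsf P}
\def\EE{\mathsf E}
\def\dbS{\mathbb S}
\def\cF{\mathcal F}
\def\cC{\mathcal C}
\def\cB{\mathcal B}
\def\eps{\varepsilon}
\def\one{\mathbf 1}

\begin{document}

\title{Minimax Regret Sequential Testing\\ for Poisson and L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy process is observed in real time, and its law is one of two given, locally equivalent laws. A stopping time, possibly randomized, must be chosen without knowing the prior that will be used for the terminal decision. Its regret is the amount by which the resulting risk (expected waiting time plus weighted error probabilities) exceeds the Bayes risk for that prior. We minimize the largest regret over all priors. An optimal stopping time always exists and is constructed from the Bayes value function and one scalar equation. Its guarantee extends to every decision problem whose losses have at most the same range. For Wiener and Poisson processes the optimal law of the stopped likelihood ratio is unique, and no sequential probability ratio test is optimal unless observation is useless under every prior. For the Wiener process with equal error costs we obtain the value and a least favorable distribution of priors in closed form. For the Poisson process, when the Bayes continuation interval is no wider than one jump, it is optimal to wait for the first arrival until a random deadline whose law is uniform apart from two atoms.
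\end{abstract}

\paragraph{MSC codes} Primary: 60G40, 62C20, 62L10. Secondary: 60G51, 62B15.

\section{Introduction}

Consider a Poisson process, or more generally a L\'evy process, which is observed continuously and whose law is one of two given laws. Each unit of time costs one unit, and the two kinds of wrong decision cost $a$ and $b$. When a prior is given, the optimal procedure is a {\it sequential probability ratio test} (SPRT) with thresholds that depend on the prior. This goes back to \cite{WW,ABG} for independent observations. The Wiener case is treated in \cite{Shi}, the Poisson case in \cite{PS00}, and other processes with jumps in \cite{DS,BM}.\smallskip

Often the person who stops an experiment does not know the prior of the person who will act on it. Ernst and Mei \cite{EM}, for diffusions, and Mei and Wang \cite{MW}, for Poisson processes, asked for a stopping time that does not require this knowledge. In the criterion $\bar J(\psi;\tau)$ of \cite{MW}, the stopping time $\tau$ is fixed in advance, while the terminal decision is the Bayes decision for the prior odds $\psi$. They minimize $\sup_\psi\bar J(\psi;\tau)$, characterize the least favorable prior, and prove that it exists under a sign condition. The resulting rule is the Bayes SPRT for that prior.

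The largest risk is governed by the prior under which testing is hardest, and testing would be just as hard if that prior were known. What is lost by {\it not knowing} the prior is measured by the regret
$$\rho(\psi;\tau)=\bar J(\psi;\tau)-\inf_{\tau'}\bar J(\psi;\tau').$$
In this paper we minimize $\sup_\psi\rho(\psi;\tau)$ exactly. The problem does not reduce to a Bayesian problem for one prior, and its solution is of a different kind from an SPRT.\smallskip

The regret criterion is due to Savage \cite{Sav}. Reporting data to readers with different priors is studied, for fixed samples, in \cite{Hil,AS}; see \cite{dH} for recent results on targets that are revealed only later. In sequential problems, Adusumilli \cite{Adu} minimizes regret relative to the action that is best under the true parameter and obtains a threshold rule. Auster, Che and Mierendorff \cite{ACM} find randomized stopping for an ambiguity-averse observer who updates a set of priors. Morris and Strack \cite{MS} connect Wald's problem for Brownian signals with Skorokhod embeddings, and Li and Liu \cite{LL} study the terminal experiments that sequential sampling can generate. We use the same viewpoint of a stopping time as an experiment in the sense of Blackwell \cite{Bla}. We know of no earlier solution of the present problem for any model.\smallskip

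Our results allow randomized stopping times and are as follows.

(1) For any two locally equivalent L\'evy laws and any $a,b>0$, we construct a minimax regret stopping time and show that a least favorable distribution of priors exists (Theorem \ref{main}). The rule continues only at likelihood ratios where the reader who is currently undecided has maximal regret. It is also minimax against readers with arbitrary loss functions of range at most $b$ under $H_0$ and $a$ under $H_1$ (Corollary \ref{allloss}).

(2) For the Wiener process, the optimal rules are exactly the integrable Skorokhod embeddings of one law, and none of them is an SPRT. If $a=b$, all readers have the same regret, which we compute (Theorem \ref{wiener}).

(3) For the Poisson process, the optimal occupation measure is unique and solves an explicit delay equation. No SPRT is optimal, except in the trivial case $\lambda_1-\lambda_0\le 1/a+1/b$ (Theorem \ref{poisson}).\smallskip

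The main idea is to use the Bayes value function twice. Since it is concave in the prior, it is the terminal risk of some experiment, and this experiment is, after a correction, the one that the optimal rule reproduces. Since it solves the Bayesian free-boundary problem, it is also the comparison function in the maximum principle that proves optimality. No smooth fit or boundary regularity is needed for the general theorem.\smallskip

Section \ref{sec:for} states the problem. Section \ref{sec:aux} recalls the Bayesian solution and proves two lemmas. The general theorem is in Section \ref{sec:main}, and the Wiener and Poisson cases are in Section \ref{sec:wp}. Section \ref{sec:num} contains a numerical example and Section \ref{sec:con} some closing remarks.

\section{Formulation}\label{sec:for}

1. Let $X$ be a L\'evy process in $\mathbb R^n$ under each of two distinct laws $\PP_0$ and $\PP_1$, the hypotheses $H_0$ and $H_1$. Let $\xi$ be uniform on $[0,1]$ and independent of $X$ under both laws, and let $(\cF_t)$ be the right-continuous filtration generated by $X$ and $\xi$. Our standing assumption is that $\PP_0$ and $\PP_1$ are equivalent on each $\cF_t$. The likelihood ratio process is then $L_t=e^{Y_t}$, where $Y$ is a L\'evy process under both laws \cite[Section 33]{Sato}, and
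\begin{equation}\label{kappa}
\EE_0L_t=1,\qquad \EE_0\sqrt{L_t}=e^{-\kappa t}\quad\text{for some }\kappa>0.
\end{equation}
Write $\dbS$ for the set of $(\cF_t)$-stopping times for which
$$T_0(\tau):=\EE_0\tau\quad\text{and}\quad T_1(\tau):=\EE_1\tau=\EE_0\int_0^\tau L_t\,dt$$
are finite. Unlike \cite{MW}, we allow randomization through $\xi$. By an SPRT we mean the first exit time of $L$ from an interval.\smallskip

2. Accepting $H_0$ wrongly costs $a>0$, and accepting $H_1$ wrongly costs $b>0$. Put
$$k=b/a,\qquad g(\psi)=(a\psi)\wedge b,\qquad r_\tau(\psi)=\EE_0\,g(\psi L_\tau).$$
A {\it reader} with prior odds $\psi\in(0,\infty)$ for $H_1$ accepts $H_1$ if $\psi L_\tau>k$. Thus the reader who is undecided at time $t$ is $\psi=k/L_t$. As in \cite[Section 2]{MW}, the total risk of reader $\psi$ is
$$\bar J(\psi;\tau)=\frac{T_0(\tau)+\psi T_1(\tau)+r_\tau(\psi)}{1+\psi}.$$
Let $U(\psi)=(1+\psi)\inf_{\tau\in\dbS}\bar J(\psi;\tau)$. This function is concave, and $0\le U\le g$.\smallskip

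3. The regret of $\tau$ satisfies
\begin{equation}\label{regret}
(1+\psi)\rho(\psi;\tau)=T_0(\tau)+\psi T_1(\tau)+r_\tau(\psi)-U(\psi).
\end{equation}
It extends continuously to $[0,\infty]$, with $\rho(0;\tau)=T_0(\tau)$ and $\rho(\infty;\tau)=T_1(\tau)$. Put $R(\tau)=\max_{\psi\in[0,\infty]}\rho(\psi;\tau)$. In particular $T_i(\tau)\le R(\tau)$, so nothing is lost by excluding stopping times with an infinite mean.\medskip

\noindent{\bf Problem MinimaxRegret:} Find $\tau^*\in\dbS$ such that
$$R(\tau^*)=R^*:=\inf_{\tau\in\dbS}R(\tau).$$

A probability measure $\Lambda$ on $[0,\infty]$ is {\it least favorable} if $\int\rho(\psi;\tau)\Lambda(d\psi)\ge R^*$ for all $\tau\in\dbS$.\smallskip

4. It matters that the reader makes the terminal decision. If that decision were fixed together with $\tau$, the risk would be affine in the prior probability. Since the Bayes risk vanishes at the two degenerate priors, the largest regret would then equal the largest risk.\smallskip

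5. The model includes i.i.d.\ observations with two distinct equivalent laws. Release them at the jump times of an independent Poisson process of rate one. The number of observations seen by time $\tau$ is a randomized stopping time for the sequence, with the same means and the same terminal likelihood ratio as $\tau$. Every stopping time for the sequence with finite means arises in this way.

\section{The Bayesian problem and auxiliary results}\label{sec:aux}

Write $Q_tf(\psi)=\EE_0f(\psi L_t)$. By Jensen's inequality, $Q_tf\le f$ for concave $f\geq0$, and $Q_tf$ is again concave. Let $C=\{U<g\}$ and $\sigma_C=\inf\{t\ge0:\psi L_t\notin C\}$. The general theory of optimal stopping (\cite[Chapter 3]{Shi}, \cite[Chapter I]{PS06}) shows that
\begin{equation}\label{snell}
\int_0^t(1+\psi L_v)\,dv+U(\psi L_t),\qquad t\ge0,
\end{equation}
is a $\PP_0$-submartingale, and a martingale when stopped at $\sigma_C$. We need two consequences.

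\begin{proposition}\label{bayes}
{\rm (1)} Either $C$ is empty, or $C=(\alpha^*,\beta^*)$ with $0<\alpha^*<k<\beta^*<\infty$.

{\rm (2)} For every $\psi\in C$, we have $\lim_{\eps\downarrow0}\eps^{-1}(U-Q_\eps U)(\psi)=1+\psi$.
\end{proposition}

\begin{proof}
(1) Take a smooth $\chi\ge0$ with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$. Under either law, the generator of $Y$ applied to $\chi(\cdot/y)$ tends to zero uniformly as $y\to\infty$. By Dynkin's formula, $\PP_i(|Y_\tau|\ge y)\le c(y)T_i(\tau)$ for all $\tau\in\dbS$, where $c(y)\to0$. With $y=|\log(\psi/k)|$,
$$g(\psi)-r_\tau(\psi)=\begin{cases}\EE_0(a\psi L_\tau-b)^+\le a\psi\,\PP_1(|Y_\tau|\ge y),&\psi\le k,\\ \EE_0(b-a\psi L_\tau)^+\le b\,\PP_0(|Y_\tau|\ge y),&\psi\ge k.\end{cases}$$
For large $y$ this is at most $T_0(\tau)+\psi T_1(\tau)$, so $U(\psi)=g(\psi)$. Since $g-U$ is nonnegative and convex on each side of $k$, the claim follows.

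(2) The submartingale property gives $U-Q_\eps U\le\eps(1+\psi)$. On the other hand, $U(\psi L_t)$ is a supermartingale by concavity. Hence
$$(U-Q_\eps U)(\psi)\ge U(\psi)-\EE_0U(\psi L_{\eps\wedge\sigma_C})=\EE_0\int_0^{\eps\wedge\sigma_C}(1+\psi L_t)\,dt.$$
As $\sigma_C>0$ almost surely, Fatou's lemma gives the matching lower limit.
\end{proof}

Let $\cC$ be the cone of concave functions $w$ on $(0,\infty)$ such that $0\le w\le Mg$ for some $M$. Each $w\in\cC$ has a representation
\begin{equation}\label{rep}
w(\psi)=\int_{(0,\infty)} g(\psi x)\,G(dx).
\end{equation}
Here $-w''$ is the image of $ax\,G(dx)$ under $x\mapsto k/x$, so $G$ is determined by $w$ whenever the integral is finite. Put
$$\ell_0(w)=\int G(dx)=\frac{w(\infty)}b,\qquad \ell_1(w)=\int x\,G(dx)=\frac{w'(0+)}a.$$
Both functionals are linear and increasing in $w$. Let $\Sigma(w)$ be the support of $-w''$ in $(0,\infty)$.

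We write $m$ for the measure that represents $U$. By Proposition \ref{bayes}(1), $\ell_0(U)=\ell_1(U)=1$. So $m$ is the null law of a likelihood ratio. A reader who saw this likelihood ratio free of charge would have exactly the Bayes risk of the sequential problem.\smallskip

For $\tau\in\dbS$, define
$$u_\tau=g-r_\tau\ge0,\qquad w_\tau(\psi)=\EE_0\int_0^\tau g(\psi L_t)\,dt,\qquad \Sigma_\tau=\Sigma(w_\tau).$$
The function $r_\tau$ is represented by the $\PP_0$-law of $L_\tau$. The function $w_\tau$ is represented by the occupation measure $G_\tau=\EE_0\int_0^\tau\one(L_t\in\cdot)\,dt$, and $\ell_i(w_\tau)=T_i(\tau)$. Thus $\Sigma_\tau$ is the closed set of readers who are undecided while sampling goes on. The strong Markov property gives
\begin{equation}\label{pot}
w_\tau=\int_0^\infty Q_tu_\tau\,dt,\qquad\text{and hence}\qquad \lim_{\eps\downarrow0}\frac{w_\tau-Q_\eps w_\tau}{\eps}=u_\tau\quad\text{pointwise}.
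\end{equation}
The integral converges by \eqref{kappa}, because $g(\psi)\le\sqrt{ab\psi}$. In particular, $G_\tau$ and the law of $L_\tau$ determine each other.

The first lemma says that a gain of $d$ in terminal risk, for readers in $C$, requires at most $d$ further units of time under each hypothesis. When $d=0$ and $\tau$ is an SPRT, it gives the theorem of Wald and Wolfowitz \cite{WW}. For our purpose the term $dU$ is essential.

\begin{lemma}\label{compare}
Let $\tau,\tau'\in\dbS$ and $d\ge0$. Suppose that
$$u_\tau(\psi)\le u_{\tau'}(\psi)+d(1+\psi)\one_C(\psi)\quad\text{for all }\psi\in\Sigma_\tau.$$
Then $w_\tau\le w_{\tau'}+dU$. In particular, $T_i(\tau)\le T_i(\tau')+d$ for $i=0,1$.
\end{lemma}

\begin{proof}
Put $D=w_\tau-w_{\tau'}-dU$. The ratio $D(\psi)/\sqrt\psi$ is continuous and vanishes at $0$ and $\infty$. Suppose that it has a positive maximum $M$, attained at $\psi_0$. Off $\Sigma_\tau$ the function $D-M\sqrt\psi$ is locally strictly convex and has no local maximum. Therefore $\psi_0\in\Sigma_\tau$. By \eqref{kappa},
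$$(D-Q_\eps D)(\psi_0)\ge M\sqrt{\psi_0}\,(1-e^{-\kappa\eps}).$$
Divide by $\eps$ and let $\eps\downarrow0$. Using \eqref{pot}, Proposition \ref{bayes}(2), and $U\ge Q_\eps U$ outside $C$, we obtain
$$u_\tau(\psi_0)-u_{\tau'}(\psi_0)-d(1+\psi_0)\one_C(\psi_0)\ge\kappa M\sqrt{\psi_0}>0,$$
contrary to the assumption. Hence $D\le0$. Applying $\ell_i$ gives the last claim.
\end{proof}

The second lemma supplies stopping times. Its proof combines Perron's method with the following theorem of Rost \cite{Rost} (see also \cite[Section 7]{Obl}). {\it Let a standard Markov process with potential kernel $\Gamma$ start at $x$, and let $\Gamma(x,\cdot)$ be $\sigma$-finite. If a subprobability measure $\nu$ satisfies $\nu\Gamma\le\Gamma(x,\cdot)$, then $\nu$ is the law of the process at some randomized stopping time $\tau$, restricted to $\{\tau<\infty\}$.}

\begin{lemma}\label{construct}
Let $r\in\cC$ satisfy $r\le g$, and suppose that the closure $K$ of $\{r<g\}$ is a compact subset of $(0,\infty)$. Then there is $\tau\in\dbS$ such that
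\begin{equation}\label{tight}
r_\tau\le r\ \text{ on }(0,\infty),\qquad \Sigma_\tau\subset K,\qquad r_\tau=r\ \text{ on }\Sigma_\tau.
\end{equation}
\end{lemma}

\begin{proof}
If $K$ is empty, take $\tau=0$. Otherwise put $u=g-r$ and $\eps=2^{-n}$.\smallskip

{\it Step 1.} Consider the nonnegative concave functions $v$ with $v\ge Q_\eps v+\eps u$. By \eqref{kappa}, $M\sqrt\psi$ is one of them for some $M$ independent of $n$. Their infimum $v_n$ is concave and satisfies the same inequality. We claim that
\begin{equation}\label{contact}
v_n=Q_\eps v_n+\eps u\quad\text{and}\quad u>0\qquad\text{on }\Sigma(v_n).
\end{equation}
If the inequality is strict at $\psi_0$, replace $v_n$ by its chord on a small interval around $\psi_0$. The new function is concave, is at most $v_n$, and still satisfies the inequality. By minimality, $v_n$ is affine near $\psi_0$. If equality holds at $\psi_0$ and $u(\psi_0)=0$, then $v_n(\psi_0)=\EE_0v_n(\psi_0L_\eps)$. Since $L_\eps$ is nondegenerate with mean one, equality in Jensen's inequality again makes $v_n$ affine near $\psi_0$. This proves \eqref{contact}.

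It follows that $v_n$ is affine to the left and to the right of $K$. Together with $0\le v_n\le M\sqrt\psi$, this gives $v_n\le M'g$ with $M'$ independent of $n$.\smallskip

{\it Step 2.} Put $f_n=g-(v_n-Q_\eps v_n)/\eps$. Then $f_n\le r$, with equality on $\Sigma(v_n)$, and $f_n$ is locally concave off $\Sigma(v_n)$. So at every point, $f_n$ is touched from above, locally, by a concave function.

This forces $f_n$ to be concave. Otherwise $f_n$ minus one of its chords would have a negative minimum inside the corresponding interval. At the leftmost minimum point, the touching concave function minus the chord would have a local minimum, and so would be locally constant. Then $f_n$ minus the chord would be locally constant too, which contradicts the choice of the point.

As $f_n$ is concave and bounded with $f_n(0+)=0$, it is nonnegative. Hence $f_n\in\cC$. Iterating the definition of $f_n$ and using $Q_tv_n\to0$, we get
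\begin{equation}\label{sum}
v_n=\eps\sum_{j\ge0}Q_{j\eps}(g-f_n).
\end{equation}

{\it Step 3.} The functions $v_n$ and $f_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to some $v,f\in\cC$, with $f\le r$. Every point of $\Sigma(v)$ is a limit of points of the sets $\Sigma(v_n)$. Thus $\Sigma(v)\subset K$ and $f=r$ on $\Sigma(v)$. By \eqref{kappa}, continuity of $L$ in probability, and dominated convergence, \eqref{sum} becomes
\begin{equation}\label{limit}
v=\int_0^\infty Q_t(g-f)\,dt.
\end{equation}
Let $G$ and $\nu$ represent $v$ and $f$ as in \eqref{rep}. The mass of $\nu$ is $\ell_0(f)\le1$. The kernel $\Gamma(x,\cdot)=\EE_0\int_0^\infty\one(xL_t\in\cdot)\,dt$ is locally finite by \eqref{kappa}. By uniqueness of representing measures, \eqref{limit} says that $G+\nu\Gamma=\Gamma(1,\cdot)$.

Rost's theorem gives a stopping time $\tau$ with $\PP_0(L_\tau\in\cdot,\ \tau<\infty)=\nu$. By the strong Markov property, its occupation measure is $\Gamma(1,\cdot)-\nu\Gamma=G$. Hence $\EE_i\tau=\ell_i(v)<\infty$, $w_\tau=v$ and $r_\tau=f$.
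\end{proof}

\section{Minimax regret sequential testing}\label{sec:main}

We begin with a sufficient condition for optimality. It asks that the regret be maximal for every reader who is undecided during sampling, and for one of the two readers who are certain in advance.

\begin{proposition}\label{verify}
Suppose that $\tau^*\in\dbS$ satisfies
\begin{equation}\label{equalizer}
\rho(\psi;\tau^*)=R(\tau^*)\ \text{ for all }\psi\in\Sigma_{\tau^*},\qquad T_0(\tau^*)\vee T_1(\tau^*)=R(\tau^*).
\end{equation}
Then $\tau^*$ solves {\bf Problem MinimaxRegret}. If $\tau$ is any other solution, there are $d\ge0$ and $j\in\{0,1\}$ such that
\begin{equation}\label{equality}
u_{\tau^*}\le u_\tau+d(1+\psi)\one_C\ \text{ on }\Sigma_{\tau^*},\qquad T_j(\tau^*)=T_j(\tau)+d.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau\in\dbS$ be such that $\eta:=R(\tau^*)-R(\tau)\ge0$. Put
$$d_i=T_i(\tau^*)-T_i(\tau)-\eta,\qquad d=d_0\vee d_1.$$
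For the index $i$ with $T_i(\tau^*)=R(\tau^*)$ we have $d_i=R(\tau)-T_i(\tau)\ge0$. Thus $d\ge0$.

Let $\psi\in\Sigma_{\tau^*}$. Then $\rho(\psi;\tau)\le\rho(\psi;\tau^*)-\eta$, and \eqref{regret} gives
$$u_{\tau^*}(\psi)-u_\tau(\psi)\le d_0+d_1\psi\le d(1+\psi).$$
If moreover $\psi\notin C$, then $U(\psi)=g(\psi)$, and \eqref{regret} and \eqref{equalizer} give
$$u_{\tau^*}(\psi)=T_0(\tau^*)+\psi T_1(\tau^*)-(1+\psi)R(\tau^*)\le0\le u_\tau(\psi).$$
This proves the inequality in \eqref{equality}. Lemma \ref{compare} now yields $d_i+\eta\le d$ for both $i$. Choosing $j$ with $d_j=d$, we get $\eta=0$ and $T_j(\tau^*)=T_j(\tau)+d$.
\end{proof}

We next construct a stopping time that satisfies \eqref{equalizer}. For $s\in\mathbb R$, with positive and negative parts $s^+$ and $s^-$, define
\begin{equation}\label{rs}
r^s(\psi)=g(\psi)\wedge\big(U(\psi)+s^-+s^+\psi\big),\qquad u^s=g-r^s.
\end{equation}
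The function $r^s$ belongs to $\cC$, and $\{r^s<g\}\subset C$. By Proposition \ref{bayes}(1), Lemma \ref{construct} applies. Let $\tau_s$ be any stopping time in $\dbS$ that satisfies \eqref{tight} with $r=r^s$, and put
$$h(s)=T_0(\tau_s)-T_1(\tau_s)-s.$$

\begin{theorem}\label{main}
Let $\PP_0,\PP_1$ be distinct, locally equivalent L\'evy laws, and let $a,b>0$.

{\rm (1)} The measure $G_{\tau_s}$ depends only on $s$. The function $h$ is continuous and nonincreasing, and it has a zero.

{\rm (2)} If $h(s^*)=0$, then $\tau^*=\tau_{s^*}$ satisfies \eqref{equalizer} and solves {\bf Problem MinimaxRegret}. The minimax regret is
$$R^*=\EE_0\tau^*\vee\EE_1\tau^*.$$

{\rm (3)} A least favorable distribution exists. We have $R^*>0$ if and only if $C\ne\emptyset$, and in that case no single prior is least favorable.
\end{theorem}

\begin{proof}
(1) For $s,s'\in\mathbb R$ we have, on $\Sigma_{\tau_s}$,
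$$u_{\tau_s}=u^s\le u^{s'}+|s-s'|(1+\psi)\one_C\le u_{\tau_{s'}}+|s-s'|(1+\psi)\one_C.$$
By Lemma \ref{compare}, $w_{\tau_s}\le w_{\tau_{s'}}+|s-s'|U$. Hence $w_{\tau_s}$ depends only on $s$, and both functions $s\mapsto T_i(\tau_s)$ are $1$-Lipschitz.

On each of the half-lines $s\ge0$ and $s\le0$, the function $u^s$ decreases as $|s|$ grows. By Lemma \ref{compare} with $d=0$, so does $T_i(\tau_s)$. On $s\ge0$, write $h$ as the sum of the nonincreasing functions $T_0(\tau_s)$ and $-T_1(\tau_s)-s$. On $s\le0$, write it as the sum of the nonincreasing functions $-T_1(\tau_s)$ and $T_0(\tau_s)-s$. Thus $h$ is nonincreasing. For large $|s|$ we have $r^s=g$, so $\tau_s=0$ and $h(s)=-s$. Therefore $h$ has a zero.

(2) Write $s=s^*$ and $T_i=T_i(\tau^*)$. The equation $h(s)=0$ says that $T_0+s^-=T_1+s^+$. The common value is $T_0\vee T_1$, because one of $s^+,s^-$ vanishes. By \eqref{tight},
$$r_{\tau^*}-U\le s^-+s^+\psi.$$
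Equality holds on $\Sigma_{\tau^*}$, since this set lies in the closure of $\{r^s<g\}$. By \eqref{regret}, $\rho(\cdot\,;\tau^*)\le T_0\vee T_1$, with equality on $\Sigma_{\tau^*}$ and at one of the points $0,\infty$. So \eqref{equalizer} holds, and Proposition \ref{verify} applies.

(3) Because of the randomization, the functions $\rho(\cdot\,;\tau)$, $\tau\in\dbS$, form a convex subset of the space of continuous functions on $[0,\infty]$. It is disjoint from the open convex set $\{f:\max f<R^*\}$. A separating functional is bounded above on the latter set, so it is positive. After normalization it is a least favorable distribution.

If $C=\emptyset$, then $R(0)=0$. Conversely, $R^*=0$ forces $\tau^*=0$ by (2), and then $U=g$. Finally, $\inf_\tau\rho(\psi;\tau)=0$ for every single $\psi$.
\end{proof}

On the interior of $\Sigma_{\tau^*}$ we have $r_{\tau^*}''=U''$. In other words, on the interior of the support of $G_{\tau^*}$ the law of $L_{\tau^*}$ coincides with $m$. An SPRT, in contrast, never stops inside the interval in which it samples.\smallskip

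The same stopping time serves readers whose decision problem is unknown as well. Let such a reader have an arbitrary set of actions $z$, and losses $l_i(z)$ under $H_i$. Put $\phi(\psi)=\inf_z\{l_0(z)+\psi l_1(z)\}$. The risk of $\tau$ is now $\bar J(\psi;\tau)$ with $g$ replaced by $\phi$. Let $\rho_\phi(\psi;\tau)$ be its excess over the infimum over all stopping times.

\begin{corollary}\label{allloss}
Suppose that $\sup l_0-\inf l_0\le b$ and $\sup l_1-\inf l_1\le a$. Then $\rho_\phi(\psi;\tau)\le R(\tau)$ for all $\psi$ and $\tau\in\dbS$. Hence $\tau^*$ minimizes the largest regret over all priors and all such decision problems, and the minimal value is again $R^*$.
\end{corollary}

\begin{proof}
Subtracting a constant from $l_i$ does not change regrets, so we may assume $\inf l_0=\inf l_1=0$. Then $\phi\in\cC$ and $\phi\le g$. Let $H$ represent $\phi$, and put $c_i=1-\ell_i(\phi)\ge0$. For every $\tau\in\dbS$,
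$$T_0(\tau)+\psi T_1(\tau)+\EE_0\phi(\psi L_\tau)=\int(1+\psi x)\bar J(\psi x;\tau)\,H(dx)+c_0T_0(\tau)+c_1\psi T_1(\tau).$$
The infimum of the left side over $\tau$ is therefore at least $\int U(\psi x)H(dx)$. Subtracting, we find
$$(1+\psi)\rho_\phi(\psi;\tau)\le R(\tau)\Big[\int(1+\psi x)H(dx)+c_0+c_1\psi\Big]=(1+\psi)R(\tau).$$
The last assertion follows because $\phi=g$ is one of the allowed problems.
\end{proof}

The solution is thus found in three steps. First solve the Bayesian problem to get $U$. Then determine $G_{\tau_s}$ from \eqref{tight}. Finally locate a zero of the monotone function $h$ by bisection. The next section makes the second step explicit in the two classical models.

\section{Wiener and Poisson processes}\label{sec:wp}

Throughout this section $s^*$ is a zero of $h$ and $\tau^*=\tau_{s^*}$.\smallskip

1. Let $X$ be a Brownian motion with unit variance and with drift $0$ under $H_0$ and $\mu\neq0$ under $H_1$. It is classical \cite[Chapter 4]{Shi} that $C\neq\emptyset$, that $U$ is continuously differentiable, and that
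\begin{equation}\label{wienerU}
-\tfrac12\mu^2\psi^2U''=(1+\psi)\one_C\quad\text{almost everywhere}.
\end{equation}

\begin{theorem}\label{wiener}
{\rm (1)} For any $a,b>0$, a stopping time $\tau\in\dbS$ is optimal if and only if $r_\tau=r^{s^*}$. There is an optimal stopping time without randomization. No SPRT is optimal.

{\rm (2)} Let $a=b$, and define $\gamma>0$ by $\gamma+\sinh\gamma=a\mu^2/4$. Then $\tau\in\dbS$ is optimal if and only if $\log L_\tau$ has the $\PP_0$-density
\begin{equation}\label{density}
\frac{1+e^{-y}}{2(\gamma+\sinh\gamma)},\qquad -\gamma<y<\gamma.
\end{equation}
In this case, for every $\psi\in[0,\infty]$,
$$\rho(\psi;\tau)=\EE_0\tau=\EE_1\tau=R^*=\frac2{\mu^2}\cdot\frac{\gamma\cosh\gamma-\sinh\gamma}{\gamma+\sinh\gamma}.$$
A least favorable distribution is obtained by giving $\log\psi$ the density proportional to $1+\cosh y$ on $(-\gamma,\gamma)$.
\end{theorem}

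\begin{proof}
(1) Here \eqref{pot} reads $-\frac12\mu^2\psi^2w_\tau''=u_\tau$. So $\Sigma_\tau$ is the closure of $\{u_\tau>0\}$, and \eqref{tight} is equivalent to $r_\tau=r$. Hence $r_\tau=r^{s^*}$ implies optimality.

Conversely, let $\tau$ be optimal, and take $d,j$ from \eqref{equality}. The function $D=w_\tau+dU-w_{\tau^*}$ is nonnegative by Lemma \ref{compare}. By \eqref{wienerU},
$$-\tfrac12\mu^2\psi^2D''=u_\tau+d(1+\psi)\one_C-u_{\tau^*}.$$
The right side is nonnegative on $\Sigma_{\tau^*}$ by \eqref{equality}, and elsewhere because $u_{\tau^*}=0$ there. Thus $D\in\cC$. Since $\ell_j(D)=0$, we get $D=0$, and so $u_{\tau^*}-u_\tau=d(1+\psi)\one_C$ almost everywhere. The left side is continuous, which forces $d=0$ and $r_\tau=r_{\tau^*}$.

The law representing $r^{s^*}$ has mean one and compact support in $(0,\infty)$. The Chacon--Walsh construction \cite{CW} embeds it in the continuous martingale $L$, without randomization and without leaving the convex hull of the support. This stopping time lies in $\dbS$. Since $R^*>0$, the set $\{r^{s^*}<g\}$ is not empty. By \eqref{wienerU} the optimal law then has an absolutely continuous part, so it is not the law of an SPRT.

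(2) By symmetry, $C=(e^{-\gamma'},e^{\gamma'})$ for some $\gamma'>0$. By \eqref{wienerU},
$$m(dx)=\frac{2}{a\mu^2}\,\frac{1+x}{x^2}\,\one_C(x)\,dx.$$
As $m$ has mass one, $\gamma'=\gamma$, and $m$ is the law described by \eqref{density}. Now $r^0=U$, so $L_{\tau_0}$ has law $m$. Wald's identity gives
$$T_0(\tau_0)=-\frac2{\mu^2}\int\log x\;m(dx),\qquad T_1(\tau_0)=\frac2{\mu^2}\int x\log x\;m(dx).$$
Both integrals give the stated value. Hence $h(0)=0$, and \eqref{regret} shows that the regret of $\tau_0$ is constant.

The proposed distribution of priors is $\Lambda(d\psi)=\frac12(1+\psi)m(d\psi)$. For $\tau\in\dbS$, we use $\int g(\psi x)m(d\psi)=U(x)$, It\^o's formula and \eqref{wienerU} to get
$$2\int\bar J(\psi;\tau)\Lambda(d\psi)=T_0(\tau)+T_1(\tau)+\EE_0U(L_\tau)=U(1)+\int_{(0,\infty)\setminus C}(1+x)\,G_\tau(dx).$$
The last integral vanishes for $\tau_0$. So $\tau_0$ minimizes $\int\rho(\psi;\tau)\Lambda(d\psi)$, and the minimum is $R^*$.
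\end{proof}

When $a=b$, the minimax {\it risk} rule is the Bayes SPRT for $\psi=1$, which stops when $|\log L|=\gamma$. Its largest regret is at least its mean duration $2\mu^{-2}\gamma\tanh(\gamma/2)$. The ratio of this quantity to $R^*$ tends to $3$ as $a\mu^2\downarrow0$.\smallskip

2. Now let $X$ be a Poisson process with intensity $\lambda_i$ under $H_i$, where $\lambda_1>\lambda_0>0$. Put $\delta=\lambda_1-\lambda_0$ and $\theta=\lambda_1/\lambda_0$, so that $L_t=\theta^{X_t}e^{-\delta t}$. By \cite[Theorem 2.1]{PS00}, $C\ne\emptyset$ if and only if $\delta>1/a+1/b$. In that case $U$ is determined by a delay equation, with continuous fit at $\beta^*$ and smooth fit at $\alpha^*$. For a function $N$, write $\bar N(x)$ for its mean value over $[x/\theta,x]$.

\begin{theorem}\label{poisson}
Suppose that $\delta>1/a+1/b$.

{\rm (1)} The function $N(x)=G_{\tau_s}((0,x])$ is the unique locally bounded solution, vanishing on $(0,k/\beta^*)$, of
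\begin{equation}\label{delay}
N(x)=\sup_{0<y\le x}\Big\{\bar N(y)+\frac{u^s(k/y)}{b\delta}\Big\}.
\end{equation}
Moreover, $h(s)=\int(1-x)\,dN(x)-s$.

{\rm (2)} A stopping time $\tau\in\dbS$ is optimal if and only if $G_\tau=G_{\tau^*}$. No SPRT is optimal.

{\rm (3)} Suppose in addition that $\beta^*\le\theta\alpha^*$. Then $s^*>0$. Define $t^*>0$ by $U(\psi)+s^*\psi=b$ at $\psi=ke^{\delta t^*}$, and put
$$q=\Big(\lambda_0+\frac1b\Big)\Big(\frac{\alpha^*}k\Big)^{\lambda_0/\delta},\qquad p=\frac1{\lambda_0}\Big(q-\frac{e^{\lambda_0t^*}}b\Big).$$
Let $S$ be independent of $X$, with constant density $q$ on $(0,t^*)$, an atom $p$ at $t^*$, and the remaining mass at $0$. Then $S\wedge\sigma$ is optimal, where $\sigma$ is the first arrival time.
\end{theorem}

\begin{proof}
Let $w\in\cC$ be represented by $G$, and let $\psi=k/x$. Considering at most one jump in $[0,\eps]$, we find that $\eps^{-1}(w-Q_\eps w)(\psi)$ converges to
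\begin{equation}\label{gen}
\delta\psi w'(\psi-)+\lambda_0\big(w(\psi)-w(\theta\psi)\big)=\lambda_0b\int_{(0,x]}\Big(\frac{\theta y}x-1\Big)^+G(dy)=:\cB G(x).
\end{equation}
By \eqref{pot} and Proposition \ref{bayes},
\begin{equation}\label{BG}
\cB G_\tau(x)=u_\tau(k/x),\qquad \cB m(x)=1+k/x\ \text{ if }k/x\in C,\qquad \cB m\ge0.
\end{equation}
For $j=0,1$, put $N_j(x)=\int_{(0,x]}y^jG(dy)$. Let $A_jN(x)$ be the mean value of $N$ over $[x/\theta,x]$ with weight $y^{-2j}$, so that $A_0N=\bar N$. Integration by parts gives, also for signed $G$,
\begin{equation}\label{parts}
\cB G(x)=b\delta\,x^{-j}\big(N_j(x)-A_jN_j(x)\big).
\end{equation}

(1) By \eqref{tight}, \eqref{BG} and \eqref{parts}, $N(y)\ge\bar N(y)+u^s(k/y)/(b\delta)$ for all $y$, with equality on the support of $G_{\tau_s}$. As $N$ is nondecreasing, $N(x)$ is at least the supremum in \eqref{delay}. If $N(x)>0$, equality is attained at the largest point $y\le x$ of the support. If $N(x)=0$, equality is clear. Uniqueness follows from Gronwall's inequality. The formula for $h$ is its definition.\smallskip

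(2) If $G_\tau=G_{\tau^*}$, the two stopping times have the same regret. Conversely, let $\tau$ be optimal and take $d,j$ from \eqref{equality}. Put
$$\Delta(x)=\int_{(0,x]}y^j\,\big(G_\tau+d\cdot m-G_{\tau^*}\big)(dy).$$
This function is bounded and right-continuous, and $\Delta(\infty)=0$. Let $Z$ be the support of $G_{\tau^*}$, a nonempty compact subset of $(0,\infty)$. Then $\Delta\ge0$ to the left of $Z$. For $x\ge\min Z$, let $z(x)$ be the largest point of $Z$ not exceeding $x$. By \eqref{equality}, \eqref{BG} and \eqref{parts},
\begin{equation}\label{propagate}
\Delta(x)\ge\Delta(z(x))\ge A_j\Delta(z(x)).
\end{equation}
Hence $\Delta^-(x)\le c\int_0^x\Delta^-(y)\,dy$ for a constant $c$, and Gronwall's inequality gives $\Delta\ge0$.

Suppose that $\Delta(x_0)>0$ and that $\Delta$ has a zero to the right of $x_0$. By right-continuity there is a first such zero $x_1$. If $Z$ does not meet $(x_0,x_1]$, then $\Delta(x_1)\ge\Delta(x_0)>0$. If it does, \eqref{propagate} gives $\Delta(x_1)>0$. Both cases are impossible, so $\Delta>0$ on $[x_0,\infty)$. But $\Delta$ is nondecreasing beyond $Z$, which contradicts $\Delta(\infty)=0$. Therefore $\Delta=0$, that is, $G_{\tau^*}=G_\tau+d\cdot m$.

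The measure $G_{\tau^*}$ has no atoms, because $L$ decreases strictly between jumps. The measure $m$ vanishes on $(0,k/\beta^*)$ and has an atom at $k/\beta^*$, as one sees by letting $x\downarrow k/\beta^*$ in \eqref{BG}. Thus $d=0$ and $G_\tau=G_{\tau^*}$.

Now suppose that an SPRT $\tau$ is optimal. Since $T_0(\tau^*)\vee T_1(\tau^*)=R^*>0$, it does not stop at once, and its lower threshold is some $x_*\in(0,1)$. Then $(k,k/x_*)\subset\Sigma_\tau$, and $r_\tau$ is affine on this interval. By \eqref{tight}, the interval lies in $C$ and $U$ is affine on it, so $m((x_*,1))=0$. For $x\in(x_*,1)$, \eqref{gen} and \eqref{BG} give
$$x+k=\lambda_0b\int_{(0,x_*]}(\theta y-x)^+m(dy).$$
The left side is strictly increasing and the right side is nonincreasing, a contradiction.\smallskip

(3) On $C$ we have $U(\theta\psi)=b$, so $\delta\psi U'+\lambda_0U=1+\psi+\lambda_0b$. Together with $U(\alpha^*)=a\alpha^*$ and $U'(\alpha^*)=a$, this gives
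\begin{equation}\label{Uexplicit}
\alpha^*=\frac{1+\lambda_0b}{a\lambda_1-1},\qquad U(\psi)=b+\frac1{\lambda_0}+\frac\psi{\lambda_1}-\frac{b\delta q}{\lambda_0\lambda_1}\Big(\frac k\psi\Big)^{\lambda_0/\delta}\quad\text{on }C.
\end{equation}
Fix any $s\ge0$ with $u^s(k)>0$. Define $t^*$ and $p$ as in the statement with $s$ in place of $s^*$, taking the smallest root $t^*$. Then $ke^{\delta t^*}\le\beta^*$. For $0\le t\le t^*$,
\begin{equation}\label{target}
\frac{u^s(ke^{\delta t})}b=\frac{\delta q}{\lambda_0\lambda_1}e^{-\lambda_0t}-\frac1{b\lambda_0}-\frac{s+1/\lambda_1}a\,e^{\delta t}.
\end{equation}
The vanishing of this expression at $t^*$ means that
\begin{equation}\label{ps}
p-q/\lambda_1=e^{\lambda_1t^*}(s+1/\lambda_1)/a.
\end{equation}
In particular $p>0$. Let $\zeta$ be the measure on $(0,t^*]$ with density $q$ and an atom $p$ at $t^*$. Put $\tilde u=\int u_{v\wedge\sigma}\,\zeta(dv)$ and $\tilde r=g-\tilde u$.

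For $0<v\le t^*$, the variable $L_{v\wedge\sigma}$ equals $e^{-\delta v}$ with $\PP_0$-probability $e^{-\lambda_0v}$. Otherwise it is at least $\theta k/\beta^*\ge k/\alpha^*>1$. Therefore, for $t\ge0$,
$$\frac{\tilde u(ke^{\delta t})}b=\int e^{-\lambda_0v}\big(1-e^{\delta(t-v)}\big)^+\zeta(dv).$$
For $t\le t^*$, this integral equals
$$\frac{\delta q}{\lambda_0\lambda_1}e^{-\lambda_0t}-\Big(\frac q{\lambda_0}-p\Big)e^{-\lambda_0t^*}-\Big(p-\frac q{\lambda_1}\Big)e^{-\lambda_1t^*}e^{\delta t},$$
which is \eqref{target} by \eqref{ps} and the definition of $p$. For $t\ge t^*$, both $\tilde u$ and $u^s$ vanish. Thus $\tilde r=r^s$ on $[k,\infty)$.

On $[\alpha^*,k]$ the function $\tilde r$ is affine, and on $(0,\alpha^*]$ we have $\tilde r\le g=r^s$. Concavity of $r^s$ then gives $\tilde r\le r^s$ everywhere. As equality holds at $k$, it follows that $\tilde r'(k-)\ge\tilde r'(k+)$. Each $r_{v\wedge\sigma}$ is differentiable at $k$, so
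$$\tilde r'(k-)-\tilde r'(k+)=a(1-qt^*-p).$$
Hence $\zeta$ has mass at most one and $S$ is well defined. The stopping time $\tau=S\wedge\sigma$ has $r_\tau=\tilde r$ and $\Sigma_\tau=[k,ke^{\delta t^*}]$, so it is a version of $\tau_s$.

Finally, $T_i(S\wedge\sigma)=\int_0^\infty e^{-\lambda_it}\,\PP_0(S>t)\,dt$. This gives $h(0)>0$, and so $s^*>0$. Since $R^*>0$, the function $u^{s^*}$ is not identically zero. It is convex on each side of $k$ and vanishes outside $C$, so $u^{s^*}(k)>0$. The construction therefore applies to $s^*$.
\end{proof}

In case (3) randomization cannot be avoided. By (2), an optimal rule spends no time outside $[e^{-\delta t^*},1]$, so it stops no later than $t^*\wedge\sigma$. Without randomization such a rule has a fixed deadline and is an SPRT.

\section{Numerical example}\label{sec:num}

We keep the intensities $\lambda_0=1$ and $\lambda_1=5$ used in \cite{PS00,MW}, and take $a=b=1$. Formula \eqref{Uexplicit} gives
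$$q=2^{3/4},\qquad\alpha^*=\tfrac12,\qquad U(\psi)=2+\tfrac15\psi-\tfrac45q\,\psi^{-1/4},\qquad\beta^*\approx1.300.$$
Since $\beta^*<5\alpha^*$, this is indeed the solution of the free-boundary problem in \cite{PS00}, and Theorem \ref{poisson}(3) applies. In terms of $t^*$,
$$p=q-e^{t^*},\qquad s=\Big(p-\frac q5\Big)e^{-5t^*}-\frac15,\qquad T_0=qt^*+1-e^{t^*},\qquad T_1=\frac15\Big(qt^*+p-\frac{q+1}5-s\Big).$$
The equation $T_0-T_1=s$ gives $t^*\approx0.0630$ and $s^*\approx0.0046$. The optimal rule takes no observation with probability $0.277$. With probability $0.106$ it draws a deadline uniformly from $(0,t^*)$, and with probability $0.617$ it uses the deadline $t^*$. It stops at the deadline or at the first arrival, whichever comes first. Its mean durations are $T_0\approx0.0409$ and $T_1\approx0.0364$, and so
$$R^*\approx0.0409.$$

For comparison, take any SPRT, with lower threshold $e^{-4v}$, where $v=0$ stands for stopping at once. It lasts at least $v\wedge\sigma$, so its regret at $\psi=0$ is at least $1-e^{-v}$. The reader $\psi=e^{4v}$ gains nothing from it. If $e^{4v}\le\beta^*$, the regret of this reader is at least
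$$\frac{4q-6}5\cdot\frac{e^{-v}}{1+e^{4v}}.$$
The first bound increases with $v$, the second decreases, and both exceed $0.0599$ at $v=0.0618$. Hence the largest regret of every SPRT is more than $46\%$ above the optimum.

\section{Concluding remarks}\label{sec:con}

We have determined how much is lost by stopping without knowledge of the prior, for two locally equivalent L\'evy laws, and constructed a stopping time that attains this loss. The same rule is minimax when the loss function is unknown apart from its range. Uniqueness and the failure of every SPRT were proved only for the Wiener and Poisson processes. We have not determined for which other L\'evy processes they hold.

Two further problems remain open. One is to restrict the priors to an interval, where the second condition in \eqref{equalizer} must be replaced. The other is to allow three or more hypotheses, where the Bayes value function need not be the terminal risk of an experiment.

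\end{document}
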